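# How fast must gradient errors cancel for online convex optimization to work?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Regret bounds for inexact gradients usually add up the norms of the errors. They are then linear in the horizon $T$ for every error of constant size, even one that cancels over time. We study errors of norm at most $\varepsilon$ whose partial sums have norm at most $\varepsilon\tau$, where $\varepsilon$ and the cancellation time $\tau$ are unknown. The losses are convex and Lipschitz on a bounded Euclidean domain, the inexact gradient is the only feedback, and $T$ and the comparator's path-length budget are known. We determine, up to absolute constants, the whole trade-off between dynamic regret with exact gradients and dynamic regret with errors. A variant of online gradient descent (OGD) attains it for all $(\varepsilon,\tau)$ at once. For a fixed comparator and constant $\varepsilon$, a learner can have $O(\sqrt T)$ regret with exact gradients and sublinear regret with errors if and only if $\tau=o(T/\ln T)$. With preset nonincreasing step sizes, OGD already fails at $\tau=\sqrt T$. For strongly convex losses and a fixed comparator, we show that the minimax regret is attainable, up to a constant, without knowing $\varepsilon$ or $\tau$.**

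## I. Introduction

Online decisions are often based on imperfect gradients. The imperfection is usually split into zero-mean noise, which averages out, and bias, which does not. Many errors lie between the two. A periodic disturbance or a slowly mixing sensor error looks like a bias over a short window and cancels over a long one. The length of that window is seldom known.

We consider the following game. In round $t=1,\dots,T$, a learner submits $x_t\in\mathcal X$ and incurs a convex loss $f_t(x_t)$. It observes only $\hat g_t=g_t+e_t$, where $g_t$ is a subgradient of $f_t$ at $x_t$. Its dynamic regret against $u_1,\dots,u_T\in\mathcal X$ is

$$\mathrm{Reg}_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big).$$

Al-Tawaha and Jin [1] asked how much bias and variance OGD and its variants can tolerate. They derived one-step thresholds from a Taylor expansion, and proposed adaptation to the degree of inexactness as future work. We answer a whole-horizon form of their question, for all learners: how quickly must the errors cancel, and what does it cost not to know how quickly they do?

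Our contributions concern convex Lipschitz losses on a bounded Euclidean domain, with known horizon and path-length budget.

- We find the optimal trade-off between regret with exact gradients and regret with cancelling errors. One family of algorithms matches every learner, up to a constant, on all our error classes simultaneously.
- For a fixed comparator and errors of constant size, learners with $O(\sqrt T)$ exact-gradient regret can tolerate exactly the cancellation times $o(T/\ln T)$. OGD with preset nonincreasing steps fails at $\sqrt T$.
- We construct a learner whose trajectory moves like a random walk on every input. Its path length through any $N$ sampled rounds is of order $\sqrt N$, times a factor that can be large only when its regret on the observed gradients is very negative.
- We show that an unknown path length and an unknown cancellation time cannot both be adapted to. For strongly convex losses and a fixed comparator, adapting to the errors costs only a constant.

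## II. Related Work

Dynamic regret in terms of path length goes back to [2], and its optimal rate with exact gradients is in [3]. Analyses with inexact gradients [1], [4]–[6] and with corrupted gradients [7] charge for the sizes of the individual errors, so they do not benefit from cancellation. The square-root dependence on cumulative inexactness stated in [1, Corollary 4.1] cannot hold in general, since a constant bias gives OGD linear regret even on a fixed quadratic. Our bound instead involves the geometric mean of the cumulative inexactness and the largest partial sum.

Conditions on partial sums of errors are classical in stochastic approximation [8]. They also underlie error feedback [9] and gradient descent with correlated noise [10]. For Markovian data, [11] tunes the step size to the mixing time. Dorfman and Levy [12] adapt to an unknown mixing time up to logarithmic factors, for a fixed objective. Recent adversarial results for movement costs and delays [13], [14] use cost coefficients or lags that are revealed to the learner. In our setting the losses are adversarial, and the time scale of the errors is never revealed.

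Several ingredients are borrowed. Constraints are handled by the reduction of [15], [16]. Our extrapolation resembles the reflected step of [17], with adaptively chosen lags. Negative regret terms were used to absorb corruptions in [18]. We measure trajectories by the modulus of variation [19] and count their jumps as in martingale theory [20]. The square-root logarithm in our trade-off has analogues in adaptive estimation [21] and unconstrained online learning [22].

## III. The Impact of Error Cancellation on Dynamic Regret

Let $\mathcal X\subset\mathbb R^d$ be compact and convex with diameter $D>0$, and let $T\ge2$. Comparators satisfy $\sum_{t\ge2}\|u_t-u_{t-1}\|\le P$, where $0\le P\le D(T-1)$. Put

$$\Lambda=\sqrt{D^2+2DP}.$$

The symbols $c,C$ denote positive absolute constants that may change between occurrences. All proofs are in the Appendix.

In this section $\|g_t\|\le G$. For $0\le\varepsilon\le G$ and $\tau\in\{1,\dots,T\}$, the errors belong to the *class $(\varepsilon,\tau)$* if

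$$\|e_t\|\le\varepsilon,\qquad \Big\|\sum_{s\le t}e_s\Big\|\le\varepsilon\tau\qquad\text{for all }t.$$

The case $\tau=T$ allows every error of size $\varepsilon$, including a constant bias.

For a possibly randomized learner $A$, let $R_A(\varepsilon,\tau)$ be the supremum of its expected regret over losses, errors in this class, and comparators, all fixed in advance. Let $R_A(0)$ be the same quantity with exact gradients. Define

$$Y=\varepsilon\Lambda\sqrt{\tau T},\qquad \Psi(R,\varepsilon,\tau)=R+\min\Big\{\varepsilon DT,\;Y\sqrt{\ln(2+Y/R)}\Big\}.$$

*Theorem 3.1:* Under these assumptions:

(i) Every learner $A$ has $R_A(0)\ge G\Lambda\sqrt T/7$ and, for all $(\varepsilon,\tau)$,

$$R_A(\varepsilon,\tau)\ge c\,\Psi\big(R_A(0),\varepsilon,\tau\big).$$

(ii) For every $R\ge G\Lambda\sqrt T/7$, the deterministic algorithm of Section IV with $\eta=\Lambda^2/R$ satisfies

$$\mathrm{Reg}_T\le C\,\Psi(R,\varepsilon,\tau)$$

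for all $(\varepsilon,\tau)$ simultaneously. This holds even if the losses and errors are chosen adaptively.

**One family suffices:** Given any learner $A$, take $R=R_A(0)$ in (ii). The resulting algorithm is within a constant factor of $A$ on every class.

**The price of not knowing the errors:** If $(\varepsilon,\tau)$ is known, the choice $R=G\Lambda\sqrt T+Y$ and part (i) show that the minimax regret has order $G\Lambda\sqrt T+\min\{\varepsilon DT,Y\}$. If the learner must also keep the optimal exact-gradient rate, the best possible order is

$$G\Lambda\sqrt T+\min\Big\{\varepsilon DT,\;\varepsilon\Lambda\sqrt{\tau T\ln(2+\varepsilon^2\tau/G^2)}\Big\}.$$

This logarithm determines where learning stops being possible.

*Corollary 3.1:* Fix $D$, $G$, $\varepsilon\in(0,G]$ and $\delta\in(0,1/2]$, and consider one learner for each horizon $T$.

(i) Suppose $P_T=O(T^{1-2\delta})$. There are learners with $R_A(0)=O(T^{1-\delta})$ and $R_A(\varepsilon,\tau_T)=o(T)$ if and only if

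$$(1+P_T)\,\tau_T=o(T/\ln T).$$

(ii) Suppose $P=0$. For any learners with $R_A(0)=o(T)$, there is $\tau_T=o(T)$ such that $R_A(\varepsilon,\tau_T)=\Omega(T)$.

Thus a vanishing average error is not sufficient, whatever the learner. Plain OGD needs much faster cancellation.

*Proposition 3.1:* Let $\mathcal X=[-D/2,D/2]$, $P=0$, $T\ge8$ and $\tau\ge2$. Let $A$ be projected OGD with a fixed starting point and preset, positive, nonincreasing step sizes. Then

$$R_A(\varepsilon,\tau)\ge c\min\{\varepsilon DT,\;Y^2/R_A(0)\}.$$

In particular, if $R_A(0)=O(\sqrt T)$, errors of constant size with $\tau=\lceil\sqrt T\rceil$ cause linear regret. On that class our algorithm has regret $O(T^{3/4}\sqrt{\ln T})$.

**Drift versus error:** With exact gradients, one can adapt to an unknown path length [3]. Cancelling errors make this impossible.

*Proposition 3.2:* Let $\tau\le T/2$. For every learner, the following two worst-case expected regrets sum to at least $\varepsilon DT/16$: its regret against fixed comparators on the class $(\varepsilon,\tau)$, and its exact-gradient regret against comparators of path length at most $DT/(2\tau)$.

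**The role of curvature:** Strong convexity removes the price of adaptation. The next result extends the logarithmic regret of [23].

*Theorem 3.2:* Suppose the losses are $\mu$-strongly convex and $P=0$. A deterministic learner that knows only $\mathcal X$, $\mu$, $G$ and $T$ satisfies, for all $(\varepsilon,\tau)$,

$$\mathrm{Reg}_T\le\frac C\mu\Big(G^2\ln(eT)+\varepsilon^2\tau\ln\frac{eT}{\tau}\Big).$$

On $\mathcal X=[0,G/\mu]$, every learner has worst-case expected regret at least a constant multiple of this bound, even if it knows $(\varepsilon,\tau)$.

## IV. Case Study: Anchored Online Gradient Descent (AOGD)

Suppose an OGD iterate $z$ with step size $\gamma$ moves away from one of its past positions $p$. The usual regret inequality shows that it has beaten $p$ by about $\|z-p\|^2/(2\gamma)$. A learner that plays $z+(z-p)$ collects this gain a second time. Large movement, which makes a learner sensitive to errors, thus produces negative regret. That negative regret pays for halving the step size.

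The relevant size of movement is unknown. We therefore keep one *anchor* $p^k$ for each dyadic distance $\lambda_k$, and a score $q^k$ that accumulates squared movements at that distance. Let $\Pi$ be the projection onto $\mathcal X$ and let $K=\lceil\log_2T\rceil$.

**Algorithm 1** One phase of AOGD

**Input:** a point $z\in\mathcal X$, a step size $\gamma>0$ and a scale $\rho>0$.

1. For $k=1,\dots,K$, set $\lambda_k=2^{-k}\rho$, $p^k=z$ and $S^k=q^k=0$.
2. While $\max_kq^k<6\rho^2$, play one round by performing lines 3–7.
3. Let $\pi$ be the Euclidean projection of $q/\rho^2$ onto the probability simplex.
4. Set $a=\sum_k\pi^k(z-p^k)$ and $y=z+a$. Submit $x=\Pi(y)$ and receive $\hat g$.
5. Set $\omega=(y-x)/\|y-x\|$, or $\omega=0$ if $y=x$. Set $v=\hat g+[-\langle\hat g,\omega\rangle]_+\,\omega$.
6. Update $z\leftarrow\Pi(z-\gamma v)$.
7. For each $k$, set $q^k\leftarrow S^k+\|z-p^k\|^2$. If $\|z-p^k\|\ge\lambda_k$, also set $S^k\leftarrow q^k$ and $p^k\leftarrow z$.

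A phase is *completed* when the test in line 2 fails. It may also be interrupted earlier.

AOGD with parameter $\eta$ runs phases with $\rho=\Lambda$ and step sizes $\eta,\eta/2,\eta/4,\dots$ until round $T$. Each phase starts from the point $z$ left by the previous one. A round uses one gradient, two projections onto $\mathcal X$ and $O(\log T)$ stored points.

The analysis has three steps: we bound one phase, combine the phases, and then pair the trajectory with the errors. No bound on the gradients is assumed in this section. For a sequence $h$ on an interval of rounds, define

$$V_N(h)=\max_{t_0\le\dots\le t_N}\sum_{i=1}^N\|h_{t_i}-h_{t_{i-1}}\|.$$

A subscript $t$ on a state variable denotes its value at the start of round $t$.

*Lemma 4.1:* Consider the rounds of one phase, and let $Q\ge0$ be the largest score after its last round. For any points $u_t\in\mathcal X$,

$$\sum_t\langle\hat g_t,x_t-u_t\rangle\le\sum_t\frac{\|z_t-u_t\|^2-\|z_{t+1}-u_t\|^2}{2\gamma}+\frac{\rho^2/2-Q}{2\gamma}+\frac{4\gamma}3\sum_t\|\hat g_t\|^2. \tag{1}$$

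On these rounds, $\|x_t-z_t\|\le\rho/2$, and $V_N(x)\le123\rho\sqrt N$ for all $N\ge1$.

*Lemma 4.2:* Suppose AOGD uses $n$ phases. For every comparator of path length at most $P$ and every $N\ge1$,

$$\sum_{t=1}^T\langle\hat g_t,x_t-u_t\rangle\le\frac34(3-2^n)\frac{\Lambda^2}\eta+\frac{4\eta}3\sum_{t=1}^T\|\hat g_t\|^2, \tag{2}$$

$$V_N(u-x)\le125\Lambda\sqrt{nN}. \tag{3}$$

The movement bound grows like $\sqrt n$, while the negative term grows like $2^n$. This is the source of the square-root logarithm.

For a sequence $b$, let

$$\mathcal E(b)=\sum_t\|b_t\|,\qquad W(b)=\max_t\Big\|\sum_{s\le t}b_s\Big\|,\qquad Z(b)=\sqrt{W(b)\,\mathcal E(b)}.$$

*Lemma 4.3:* If $\|h_t\|\le B$ for all $t$ and $V_N(h)\le B\sqrt N$ for all $N$, then $\big|\sum_t\langle b_t,h_t\rangle\big|\le3B\,Z(b)$.

*Theorem 4.1:* Run AOGD on arbitrary convex losses and errors. Write $e=\xi+b^{(1)}+\dots+b^{(m)}$ in any way, possibly in hindsight, and put $Z=\sum_iZ(b^{(i)})$. For every comparator of path length at most $P$,

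$$\mathrm{Reg}_T\le C\Big(\frac{\Lambda^2}\eta+\eta\sum_t\|\hat g_t\|^2+\Lambda Z\sqrt{\ln(2+\eta Z/\Lambda)}\Big)+\sum_t\langle\xi_t,u_t-x_t\rangle. \tag{4}$$

The last sum is at most $D\,\mathcal E(\xi)$. It has mean zero if $\xi$ is a martingale difference sequence and the comparator is fixed in advance. Errors that cancel only in conditional expectation are also covered.

*Corollary 4.1:* Let the comparator be fixed in advance, with path length at most $P$. Let $\hat g_t$ and $e_t$ be adapted to a filtration $(\mathcal F_t)$. Suppose that, for some $\tau\in\{1,\dots,T\}$,

$$\|\mathbb E[e_t\mid\mathcal F_{t-j\tau}]\|\le\sigma2^{-j}\qquad\text{whenever }j\ge0\text{ and }t-j\tau\ge1.$$

Then (4) holds in expectation with $Z=\sigma\sqrt{\tau T}$ and without the last sum.

## V. Examples

Both examples are analytical. The losses and comparator are fixed in advance, and $\|g_t\|\le G$.

**Noise, bias and a periodic disturbance:** Let $e_t=\xi_t+\beta+w\cos(2\pi t/\theta)$. Here $\xi_t$ is a martingale difference with second moment at most $\sigma^2$, the vectors $\beta,w$ have norm at most $G$, and $2\le\theta\le T$. The periodic part has partial sums of norm at most $\|w\|\theta/2$. With $\eta=\Lambda/\sqrt{(G^2+\sigma^2)T}$, Theorem 4.1 gives

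$$\mathbb E\,\mathrm{Reg}_T\le C\Big(\Lambda\sqrt{(G^2+\sigma^2)T}+D\|\beta\|T+\Lambda\|w\|\sqrt{\theta T\ln(2+\theta)}\Big).$$

The three error sources contribute separate terms, and the learner uses none of $\beta$, $w$, $\theta$.

**Markovian errors:** Let $e_t$ be a function of the state of an exogenous Markov chain with mixing time $\tau\le T$. Suppose this function has stationary mean zero and norm at most $G$. Corollary 4.1 with $\eta=\Lambda/(G\sqrt T)$ gives expected regret $O\big(G\Lambda\sqrt{\tau T\ln(2+\tau)}\big)$ without knowledge of $\tau$.

## VI. Conclusion

For convex Lipschitz losses with a known horizon and path-length budget, we determined the cost of cancelling gradient errors up to constants, including the cost of not knowing their time scale. A learner can keep the optimal exact-gradient rate and still tolerate much slower cancellation than OGD does. Our constants are large and have not been optimized. Non-Euclidean geometries, and moving comparators under strong convexity, are not treated here.

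## VII. Appendix

### A. Proof of Lemma 4.1

At the start of every round of the phase,

$$z_t,p_t^k\in\mathcal X,\qquad\|z_t-p_t^k\|<\lambda_k,\qquad q_t^k=S_t^k+\|z_t-p_t^k\|^2<6\rho^2.$$

In particular, $\|x_t-z_t\|\le\|a_t\|\le\rho/2$.

**Regret.** Line 5 gives $\|v_t\|\le\|\hat g_t\|$ and $\langle v_t,y_t-x_t\rangle\ge0$. The projection property gives $\langle\omega_t,x_t-u_t\rangle\ge0$. Hence

$$\langle\hat g_t,x_t-u_t\rangle\le\langle v_t,y_t-u_t\rangle=\langle v_t,z_t-u_t\rangle+\langle v_t,a_t\rangle. \tag{5}$$

For every $p\in\mathcal X$, nonexpansiveness of $\Pi$ gives

$$\langle v_t,z_t-p\rangle\le\frac{\|z_t-p\|^2-\|z_{t+1}-p\|^2}{2\gamma}+\frac\gamma2\|v_t\|^2. \tag{6}$$

Apply (6) to the anchors and average with weights $\pi_t$:

$$\langle v_t,a_t\rangle\le-\frac{\langle\pi_t,q_{t+1}-q_t\rangle}{2\gamma}+\frac\gamma2\|v_t\|^2. \tag{7}$$

Let $\Phi(q)=\max_\pi\{\langle\pi,q\rangle-\rho^2\|\pi\|^2/2\}$, with the maximum over the simplex. Its gradient is the projection in line 3 and is $\rho^{-2}$-Lipschitz. Moreover,

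$$\Phi(q+\beta\mathbf 1)=\Phi(q)+\beta,\qquad\Phi(0)\le0,\qquad\Phi(q)\ge\max_kq^k-\rho^2/2.$$

Put $\Delta=z_{t+1}-z_t$. Then $q_{t+1}-q_t=\|\Delta\|^2\mathbf 1+r$, where $r^k=2\langle\Delta,z_t-p_t^k\rangle$. Since $\sum_k\lambda_k^2\le\rho^2/3$, we have $\|r\|^2\le\frac43\rho^2\|\Delta\|^2$. Also $\|\Delta\|\le\gamma\|v_t\|$. Therefore

$$\Phi(q_{t+1})-\Phi(q_t)\le\langle\pi_t,q_{t+1}-q_t\rangle+\tfrac23\gamma^2\|v_t\|^2.$$

Summing this and using (7) gives

$$\sum_t\langle v_t,a_t\rangle\le\frac{\rho^2/2-Q}{2\gamma}+\frac{5\gamma}6\sum_t\|v_t\|^2.$$

Together with (5), and (6) for $p=u_t$, this proves (1).

**Movement of $z$.** We may assume $N\le T$, because $V_N=V_T$ for larger $N$. Choose $m\in\{1,\dots,K\}$ with $\sqrt N\le2^m\le2\sqrt N$.

Each jump of $p^k$ has length at least $\lambda_k$, and the squared lengths sum to less than $6\rho^2$. So the total path length of $p^k$ is at most $6\rho^2/\lambda_k=6\cdot2^k\rho$. Comparing $z$ with $p^m$,

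$$V_N(z)\le6\cdot2^m\rho+2N\lambda_m\le14\rho\sqrt N. \tag{8}$$

**Movement of the weights.** For $s<t$ and every $k$,

$$q_t^k-q_s^k\ge-\rho\|z_t-z_s\|. \tag{9}$$

Indeed, if the anchor is not reset between these times, the difference is at least $-2\lambda_k\|z_t-z_s\|$. If it is reset, then $q_t^k\ge S_s^k+\lambda_k^2\ge q_s^k$.

The simplex projection has the form $\pi_t^k=[q_t^k-\nu_t]_+/\rho^2$, where $\nu_t$ solves $\sum_k[q_t^k-\nu_t]_+=\rho^2$. This threshold is nondecreasing in each score. Adding a constant to all scores adds that constant to the threshold. Hence $\nu$ also satisfies (9), and $-\rho^2\le\nu_t\le6\rho^2$.

The variation of a real sequence along given times equals its net change plus twice its total decrease. By (8) and (9), both $V_N(q^k)$ and $V_N(\nu)$ are at most

$$7\rho^2+2\rho V_N(z)\le35\rho^2\sqrt N.$$

Thus $V_N(\pi^k)\le70\sqrt N$.

**Movement of $x$.** The terms of $a_t$ with $k>m$ have total norm at most $\lambda_m/2$. They contribute at most $N\lambda_m\le\rho\sqrt N$ to $V_N(a)$. The increment of the remaining terms from $s$ to $t$ is

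$$\sum_{k\le m}(\pi_t^k-\pi_s^k)(z_s-p_s^k)+\sum_{k\le m}\pi_t^k\big[(z_t-z_s)-(p_t^k-p_s^k)\big].$$

Their contribution is therefore at most

$$\sum_{k\le m}\lambda_kV_N(\pi^k)+V_N(z)+\sum_{k\le m}6\cdot2^k\rho\le(70+14+24)\rho\sqrt N.$$

Finally, $V_N(x)\le V_N(z)+V_N(a)\le123\rho\sqrt N$. ∎

### B. Proof of Lemma 4.2

We have $\|z_{t+1}-u_{t+1}\|^2-\|z_{t+1}-u_t\|^2\le2D\|u_{t+1}-u_t\|$. So in each phase, the first sum on the right of (1) is at most $\Lambda^2/(2\gamma)$.

The first two terms on the right of (1) thus total at most $-9\Lambda^2/(4\gamma)$ in a completed phase, and at most $3\Lambda^2/(4\gamma)$ in the last phase. Summing over $\gamma=2^{1-i}\eta$ for $i=1,\dots,n$ gives (2).

For (3), fix $N$ sampled increments, of which $N_i$ lie within phase $i$. These contribute at most $123\Lambda\sum_i\sqrt{N_i}\le123\Lambda\sqrt{nN}$. At most $\min\{n,N\}\le\sqrt{nN}$ increments cross between phases, and each has length at most $D\le\Lambda$. Lastly, $V_N(u)\le\min\{P,ND\}\le\Lambda\sqrt N$. ∎

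### C. Proof of Lemma 4.3

Assume $b\ne0$ and $B>0$, and fix $\lambda>0$. Let $\bar h$ start at the first value of $h$. Set $\bar h_t=h_t$ if $\|h_t-\bar h_{t-1}\|\ge\lambda$, and $\bar h_t=\bar h_{t-1}$ otherwise.

If $\bar h$ jumps $N$ times, its path length lies between $N\lambda$ and $B\sqrt N$. So $\sqrt N\le B/\lambda$, and the path length is at most $B^2/\lambda$. Use $\|h_t-\bar h_t\|\le\lambda$ and summation by parts on $\bar h$:

$$\Big|\sum_t\langle b_t,h_t\rangle\Big|\le\lambda\,\mathcal E(b)+W(b)\,(B+B^2/\lambda).$$

Take $\lambda=B\sqrt{W(b)/\mathcal E(b)}$ and note that $W(b)\le Z(b)$. ∎

### D. Proofs of Theorem 4.1 and Corollary 4.1

Put $h=u-x$. By convexity,

$$\mathrm{Reg}_T\le\sum_t\langle\hat g_t,x_t-u_t\rangle+\sum_t\langle e_t,h_t\rangle.$$

By (3) and Lemma 4.3, the parts $b^{(i)}$ contribute at most $375\Lambda Z\sqrt n$. In view of (2), it remains to show that for every $n\ge1$,

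$$375\Lambda Z\sqrt n-\tfrac34\,2^n\Lambda^2/\eta\le C\Lambda Z\sqrt{\ln(2+\eta Z/\Lambda)}. \tag{10}$$

If the left side is positive, then $2^{n/2}\le2^n/\sqrt n<500\,\eta Z/\Lambda$. Hence $n\le C\ln(2+\eta Z/\Lambda)$, which proves (10) and the theorem.

For the corollary, set $h_s=0$ for $s\le0$ and write

$$h_t=\sum_{j\ge0}\big(h_{t-j\tau}-h_{t-(j+1)\tau}\big).$$

The $j$th term is $\mathcal F_{t-j\tau}$-measurable, and it vanishes if $t-j\tau\le0$. Conditioning gives

$$\mathbb E\sum_t\langle e_t,h_t\rangle\le2\sigma\,\mathbb E\sum_{s=1}^T\|h_s-h_{s-\tau}\|.$$

Split the last sum into residue classes modulo $\tau$. By (3), it is at most

$$\tau\big(D+V_{\lfloor T/\tau\rfloor}(h)\big)\le126\Lambda\sqrt{n\tau T}.$$

Now apply (2) and (10) inside the expectation. ∎

### E. Proof of Theorem 3.1

**Upper bound.** We have $\|\hat g_t\|\le2G$, so $\eta\sum_t\|\hat g_t\|^2\le CR$. Also $\Lambda Z(e)\le Y$. Apply (4) once with $b^{(1)}=e$ and once with $\xi=e$, and take the smaller bound.

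**Preliminaries for the lower bound.** We use linear losses along a diameter of $\mathcal X$, so we may assume $\mathcal X=[-D/2,D/2]$. Put $M=1+\lfloor P/D\rfloor\le T$, so that $\Lambda^2\le3MD^2$. Write $R=R_A(0)$.

We use Khinchin's inequality [24]: a sum of $\kappa$ independent uniform signs has expected absolute value at least $\sqrt{\kappa/2}$.

Take $M$ segments of $\lfloor T/M\rfloor$ rounds with independent exact gradients $\pm G$. The learner has expected loss zero, and the comparator can use the better endpoint on each segment. Thus

$$R\ge GD\sqrt{MT}/4\ge G\Lambda\sqrt T/7. \tag{11}$$

**The observations.** Let $\varepsilon>0$. Choose positive integers $\ell$, $m\le M$, $\kappa$ and $r\le\tau$ with $2\ell m\kappa r\le T$. Form $\ell$ stages, each with $m$ segments, each with $\kappa$ blocks. A block consists of two halves of $r$ rounds and carries an independent uniform sign $\zeta$.

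In stage $j$, the learner observes $0$ in the first half of a block and $\alpha_j\zeta$ in the second half, where

$$\alpha_j=2^{j-\ell-1}\varepsilon.$$

All losses and observations after the last stage are zero. Define

$$\Gamma_j=-\mathbb E\sum_{t\text{ in stages }1,\dots,j}\hat g_tx_t,\qquad\Gamma_0=0,\qquad H=\frac{Dmr\sqrt\kappa}{2\sqrt2}.$$

**The observations may be exact.** Fix $j$. Let the true gradients equal the observations through stage $j$, and let both vanish afterwards. The learner's expected loss is $-\Gamma_j$.

Let the comparator use the better endpoint on each segment of stage $j$, and remain constant before and after that stage. Its path length is at most $(m-1)D\le P$. It is independent of the earlier signs, so its expected loss is at most $-\alpha_jH$. Hence $\Gamma_j\ge\alpha_jH-R$. In particular,

$$\varepsilon H\ge2^{\ell+1}R\quad\Longrightarrow\quad\Gamma_j\ge\alpha_jH/2\ \text{ for all }j. \tag{12}$$

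**The observations may be erroneous.** Keep the observations in all $\ell$ stages. Let the true gradient be $\varepsilon\zeta$ in the first half of a block and $(\alpha_j-\varepsilon)\zeta$ in the second half. The errors are $-\varepsilon\zeta$ and $+\varepsilon\zeta$ respectively, so they belong to the class $(\varepsilon,\tau)$.

During a first half, the learner's decisions are independent of $\zeta$, and its expected loss is zero. Its expected regret against the point $0$ is therefore

$$\sum_{j=1}^\ell\Big(\frac\varepsilon{\alpha_j}-1\Big)(\Gamma_j-\Gamma_{j-1})=\sum_{j=1}^\ell\frac{\varepsilon\,\Gamma_j}{2\alpha_j}. \tag{13}$$

The equality is summation by parts, using $\alpha_{j+1}=2\alpha_j$ and $\alpha_\ell=\varepsilon/2$. Under the hypothesis of (12), we obtain

$$R_A(\varepsilon,\tau)\ge\ell\varepsilon H/4. \tag{14}$$

**Choice of parameters.** Given $\ell\le T/2$, set

$$L=\frac T{2\ell},\qquad m=\min\{M,\lfloor L\rfloor\},\qquad r=\min\{\tau,\lfloor L/m\rfloor\},\qquad\kappa=\Big\lfloor\frac L{mr}\Big\rfloor.$$

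Then $mr\ge\min\{M\tau,L/2\}$ and $\kappa\ge L/(2mr)$. It follows that

$$\ell\varepsilon H\ge\frac{\varepsilon D}{2\sqrt2}\min\Big\{\frac{\sqrt{\ell M\tau T}}2,\frac T4\Big\}\ge\frac{U_\ell}{12},\qquad U_\ell:=\min\{Y\sqrt\ell,\ \varepsilon DT\}.$$

If $U_1<48R$, then $\Psi(R,\varepsilon,\tau)\le CR$. The claim follows from $R_A(\varepsilon,\tau)\ge R$.

Otherwise, take $\ell=\lfloor\log_4(U_1/(12R))\rfloor\ge1$. By (11), $\ell\le\log_4T\le T/2$. Also

$$\varepsilon H\ge\frac{U_1}{12\ell}\ge\frac{4^\ell R}\ell\ge2^{\ell+1}R.$$

So (14) applies and gives $R_A(\varepsilon,\tau)\ge U_\ell/48$. If $Y\ge\varepsilon DT$, then $U_\ell=\varepsilon DT$. If not, then $U_1=Y$ and $\ell\ge c\ln(2+Y/R)$. In both cases, combining with $R_A(\varepsilon,\tau)\ge R$ proves the claim. ∎

### F. Proof of Corollary 3.1

(i) For sufficiency, take $R=G\Lambda\sqrt T=O(T^{1-\delta})$ in Theorem 3.1(ii). The regret with errors is $O\big(\sqrt{(1+P_T)\tau_TT\ln T}\big)$.

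For necessity, suppose $(1+P_T)\tau_T=\Omega(T/\ln T)$ along a subsequence. There $Y=\Omega(T/\sqrt{\ln T})$ and $\ln(2+Y/R_A(0))=\Omega(\ln T)$. Theorem 3.1(i) gives linear regret.

(ii) Put $s_T=R_A(0)/T\to0$ and $\tau_T=\lceil T/\ln(1/s_T)\rceil$. For large $T$, we have $Y\ge\varepsilon DT/\sqrt{\ln(1/s_T)}$ and $Y/R_A(0)\ge s_T^{-1/2}$. Apply Theorem 3.1(i). ∎

### G. Proofs of Propositions 3.1 and 3.2

**Proposition 3.1.** Let $\eta$ be the step size in round $\lfloor T/2\rfloor$. By symmetry, assume $x_1\ge0$.

Give exact zero gradients for $\lfloor T/2\rfloor$ rounds. Then give the gradient $G$ for $\min\{\lceil T/2\rceil,\lceil D/(4\eta G)\rceil\}$ rounds, and zero afterwards. In the rounds with gradient $G$ we have $x_t\ge-D/4$. Comparing with $-D/2$,

$$R_A(0)\ge\min\{GDT/8,\ D^2/(16\eta)\}.$$

If $R_A(0)\ge GDT/8$, the proposition follows. Otherwise $\eta\ge D^2/(16R_A(0))$.

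Now fill the first $\lfloor T/2\rfloor$ rounds with as many erroneous blocks from Appendix E as fit, using amplitude $\varepsilon/2$ and $r=\min\{\tau,\lfloor T/4\rfloor\}$. Note that $r\ge\max\{2,\tau/8\}$. All other losses and errors are zero.

Condition on the iterate at the start of a block. In the $i$th round of its second half, let $x^\pm$ be the iterate when $\zeta=\pm1$. One endpoint is at distance at least $D/2$ from the starting iterate, so

$$x^--x^+\ge\tfrac12\min\{D,\varepsilon\eta(i-1)\}.$$

The expected loss in this round is $\varepsilon(x^--x^+)/4\ge0$, and first halves contribute zero. At least $cT$ rounds have $i-1\ge r/2$. Hence the expected regret against $0$ is at least $c\,\varepsilon T\min\{D,\varepsilon\eta\tau\}$. Substituting the bound on $\eta$ finishes the proof.

**Proposition 3.2.** Use the construction of Appendix E with $\ell=\kappa=1$, $r=\tau$ and $m=\lfloor T/(2\tau)\rfloor$.

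If the observations are exact, the comparator that uses the better endpoint on each block has path length at most $DT/(2\tau)$. Its loss is $-m\tau\varepsilon D/4\le-\varepsilon DT/16$. The expected dynamic regret is thus at least $\varepsilon DT/16-\Gamma_1$.

If the observations are erroneous, (13) shows that the expected regret against $0$ is $\Gamma_1$. Add the two bounds. ∎

### H. Proof of Theorem 3.2

**The learner.** Divide time into consecutive windows, starting at $t_1=1$. The window that starts at $t_j$ has length $L_j=\lceil10^{-6}t_j\rceil$, truncated at the horizon. Let $T_j$ be its last round.

In window $j$, run phases of Algorithm 1 with the fixed step size $\gamma_j=4/(\mu T_j)$ and scales $\rho_1=2G\gamma_j,\ 2\rho_1,\ 4\rho_1,\dots$. Interrupt the current phase at the end of the window. The point $z$ is always carried over.

**One window.** Let $\rho$ be the last scale used in window $j$. Fix the comparator $u$ and put $d_j=\|z_{t_j}-u\|$, where $t_{j+1}=T_j+1$.

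Completed phases have $Q_i\ge6\rho_i^2$. Considering separately one phase and several phases gives $\sum_i(\rho_i^2/2-Q_i)\le\rho_1^2-\rho^2/2$. Summing (1) over the window and using $\|\hat g_t\|\le2G$,

$$\sum_t\langle\hat g_t,x_t-u\rangle\le\frac{d_j^2-d_{j+1}^2}{2\gamma_j}-\frac{\mu T_j\rho^2}{16}+8\gamma_jG^2L_j. \tag{15}$$

The first decision of each phase equals $z$. So the decision moves by at most $2G\gamma_j+\rho_i/2\le3\rho_i/2$ when phase $i$ ends. Splitting sampled increments at phase boundaries, Lemma 4.1 gives

$$V_N(x)\le\sum_i(123+\tfrac32)\rho_i\sqrt N\le250\rho\sqrt N$$

on the window. In particular, $\|x_t-z_{t_j}\|\le250\rho$, and this distance is zero at $t=t_j$. Since $L_j-1\le10^{-6}T_j$,

$$-\frac\mu2\sum_t\|x_t-u\|^2\le-\frac{\mu L_jd_j^2}4+\frac\mu2\sum_t\|x_t-z_{t_j}\|^2\le-\frac{\mu L_jd_j^2}4+\frac{\mu T_j\rho^2}{32}. \tag{16}$$

The errors on the window have partial sums of norm at most $W_j=\varepsilon\min\{2\tau,L_j\}$ and total size at most $\varepsilon L_j$. Apply Lemma 4.3 to $z_{t_j}-x_t$, and then Young's inequality:

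$$\sum_t\langle e_t,u-x_t\rangle\le W_jd_j+750\rho\sqrt{\varepsilon L_jW_j}\le\frac{\mu L_jd_j^2}8+\frac{\mu T_j\rho^2}{32}+\frac{C\varepsilon W_j}\mu. \tag{17}$$

By strong convexity, the regret on the window is at most the sum of the left sides of (15)–(17). The terms in $\rho^2$ cancel.

**All windows.** Summation by parts gives

$$\sum_j\frac{d_j^2-d_{j+1}^2}{2\gamma_j}\le\sum_j\frac{\mu L_jd_j^2}8,$$

so the terms in $d_j^2$ also cancel. What remains is

$$\mathrm{Reg}_T\le\frac C\mu\sum_j\Big(\frac{G^2L_j}{T_j}+\varepsilon^2\min\{2\tau,L_j\}\Big).$$

We have $\sum_jL_j/T_j\le\ln(eT)$. Windows starting by round $\tau$ have total length at most $2\tau$, and there are at most $C\ln(eT/\tau)$ later windows. This proves the upper bound.

**Lower bound.** Draw $p$ uniformly from $[0,1]$. Given $p$, let $y_t$ be constant on consecutive blocks of length $\tau$. Independently across blocks, let it equal $\varepsilon/\mu$ with probability $p$ and $0$ otherwise. Put $y_s=0$ for $s\le0$, and take

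$$f_t(x)=\tfrac\mu2(x-y_t)^2,\qquad\hat g_t=\mu(x_t-y_{t-\tau}).$$

The gradients are bounded by $G$ on $[0,G/\mu]$. The errors $\mu(y_t-y_{t-\tau})$ belong to the class $(\varepsilon,\tau)$.

In block $n$, the learner has information only about the first $n-1$ blocks. The Bayes squared error for estimating $p$ from $n-1$ such samples is $1/(6(n+1))$. Against $u=\varepsilon p/\mu$, the expected regret in each round of block $n$ is therefore

$$\frac\mu2\,\mathbb E(x_t-u)^2\ge\frac{\varepsilon^2}{12\mu(n+1)}.$$

Summing gives at least $c\,\varepsilon^2\tau\ln(eT/\tau)/\mu$.

The same argument with exact gradients, blocks of length one and $y_t\in\{0,G/\mu\}$ gives $c\,G^2\ln(eT)/\mu$. Both instances belong to the class, and the larger of the two bounds is at least half their sum. ∎
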